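# THE KIEFER–WOLFOWITZ PROCEDURE WITH ITS GAINS IN REVERSE ORDER

Claude

*Autonomous unpublished manuscript*

**1. Summary.** For functions with $s+1$ derivatives, $s$ even, Fabian (1967) reduced the mean square error of the Kiefer–Wolfowitz procedure after $n$ observations from order $n^{-2/3}$ to order $n^{-s/(s+1)}$. He did so by replacing the two-point difference with a signed combination of several differences. We ask whether this replacement is needed, and show that it is not.

Keep the two-point difference and the original recursion, and allow observations at the same two points to be repeated. Take $J$ steps with the positive gains $a/J,\dots,a/2,a/1$, *in this order*, and with widths proportional to the square root of the number of steps left. Suppose that $f$ satisfies smoothness and growth conditions like Fabian's, with lower curvature constant $K_0$, and that $2aK_0>s$. Then, with suitable numbers of repetitions, the last iterate has mean square error $O(n^{-s/(s+1)})$ in any dimension (Theorem 5.1). This is the minimax order, although the constant grows exponentially with the condition number. For $s=4$ it is enough to append one long, replicated step to a classical run (Theorem 5.4).

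Theorem 5.5 gives converses for a one-dimensional analytic function, normal errors and non-random schedules. The order $n^{-2/3}$ cannot be beaten without long steps. On a bounded interval with bounded widths, it cannot be beaten without repetitions. On the whole line, it cannot be beaten at all times simultaneously.

**2. Introduction.** The procedure of Kiefer and Wolfowitz (1952) (KW) moves against a symmetric difference quotient of width $c$, which has bias of order $c^2$ and variance of order $c^{-2}$. Dupač (1957) found that the best tuning of the classical process gives mean square error of order $n^{-2/3}$ when the third derivative does not vanish at the minimum $\theta$. Hu, Prashanth, György and Szepesvári (2016) showed that no algorithm can guarantee more if it knows only these orders of bias and variance. For one-sided differences their bound is $n^{-1/2}$. Better exponents are known when $f$ is locally even (Burkholder (1956), Sacks (1958)), or when the errors at the two points can be made to cancel. Neither is assumed here.

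Fabian (1967) obtained $n^{-s/(s+1)}$ by changing the estimate of the gradient. Chen (1988) and Polyak and Tsybakov (1990) proved that this order is optimal in the minimax sense. Later gradient procedures for smooth functions also cancel the bias inside the estimate, by higher order differences or signed kernels. See Dippon (2003), Bach and Perchet (2016), Akhavan, Chzhen, Pontil and Tsybakov (2024), and, for the sharp dependence on dimension, Zhang et al. (2026) and Loginov et al. (2026). Bias can also be removed by combining the outputs of several runs with signed weights, as in Frikha and Huang (2015).

Fabian notes that taking extra observations at each step had been studied before him, by Burkholder (1956) and Block (1957) among others, without giving a better speed for the KW procedure. This suggests the question treated here. *How fast can the KW iterate itself be made, if one may choose only the positive gains, the widths and the numbers of repetitions, all in advance?* To our knowledge no exponent above $2/3$ was known for general smooth $f$. We show that the full exponent $s/(s+1)$ is attained. The same is true for random directions and for one-sided differences (Corollary 5.3).

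The schedule contains a bounded number of steps that overshoot. Such steps are known to accelerate gradient descent with exact gradients (Young (1953), Grimmer (2024), Altschuler and Parrilo (2025)). Schedules designed for a known final time are also known to improve the last iterate of stochastic gradient descent (Jain, Nagaraj and Netrapalli (2019)). Here the long steps have a different task, which is to cancel a systematic error of unknown size, together with all its nonlinear effects up to the required order.

In what follows $f$ is continuously differentiable on $R^k$, with gradient $D$. The vector of unmixed derivatives $\partial^jf/\partial (x^{(i)})^j$, $i=1,\dots,k$, is $D_j$, and $H$ is the Hessian at $\theta$. The conditions on $f$ are these.

(A1) For positive $K_0,K_1$ and all $x$,
$$(x-\theta)'D(x)\ge K_0\|x-\theta\|^2,\qquad \|D(x)\|\le K_1\|x-\theta\|.$$

(A2) For every $\epsilon>0$, the supremum of $\|D(\xi)-D(x)\|/\|x-\theta\|$ over $\|x-\theta\|\ge\epsilon$ and $\|\xi-x\|\le u$ tends to zero with $u$.

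(A3) For an even $s\ge2$, in a neighborhood of $\theta$, $f$ is of class $C^s$ and $D_{s+1}$ exists and is bounded.

These are the conditions of Fabian's Theorem 5.1, with the continuity of mixed derivatives up to order $s$ assumed explicitly. Every strongly convex function with Lipschitz gradient satisfies (A1) and (A2). By (A1), the eigenvalues of $H$ lie in $[K_0,K_1]$.

An observation at $x$ is $f(x)$ plus an error which, given everything preceding it, has mean zero and variance at most $\sigma^2$. A *schedule* is a non-random sequence of gains $a_t>0$, widths $c_t>0$ and positive integers $N_t$. At step $t$ one makes $N_t$ observations at each of the points $X_t\pm c_te_i$, where $e_1,\dots,e_k$ are the coordinate vectors. The difference of the two averages, divided by $2c_t$, is $Y_t^{(i)}$, and
$$X_{t+1}=\pi(X_t-a_tY_t). \tag{2.1}$$
Here $\pi$ is the projection on a closed convex set $S$ having $\theta$ in its interior. The case $S=R^k$, without projection, is included. We assume $E\|X_1\|^2<\infty$. Write
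$$Y_t=M(X_t,c_t)+Z_t,\qquad M^{(i)}(x,u)=\frac{f(x+ue_i)-f(x-ue_i)}{2u}. \tag{2.2}$$
Given the past, $Z_t$ has mean zero and second moment at most $k\sigma^2/(2N_tc_t^2)$. The upper bounds use only the weaker inequality
$$E(\|Z_t\|^2\mid\text{past})\le VN_t^{-1}\bigl(c_t^{-2}+\|X_t-\theta\|^2\bigr) \tag{2.3}$$
with a constant $V$.

We put $\|X\|_{L^2}=(E\|X\|^2)^{1/2}$. The letter $C$ denotes constants, not always the same, that depend neither on the step nor on the length of the run. In Section 4 and in all proofs, $\theta=0$.

**3. The choice of the schedule.** Let $a,c>0$ and $\nu\ge1$. The *countdown* of length $J$ is the schedule
$$a_t=\frac aj,\qquad c_t=c\sqrt{\frac jJ},\qquad N_t=\Bigl\lceil \frac{J^{2\nu+1}}{j^{2}}\Bigr\rceil,\qquad\text{where } j=J+1-t, \tag{3.1}$$
for $t=1,\dots,J$. The number $n$ of observations it uses satisfies
$$2kJ^{2\nu+1}\le n\le 6kJ^{2\nu+1}. \tag{3.2}$$

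Every difference in the countdown has width at least $cJ^{-1/2}$, and so in general a bias of order at least $J^{-1}$. Nevertheless the noise-free recursion has a very accurate approximate solution that ends exactly at $\theta$. In the next lemma, $P(x,y)$ stands for the mean difference quotient at $x$ when the squared width is proportional to $y$.

LEMMA 3.1. *Let $P:R^k\times R\to R^k$ be a polynomial map with $P(0,0)=0$, and let $H$ be its Jacobian in $x$ at $(0,0)$. Let $m\ge1$ be an integer, and suppose that none of $1,\dots,m-1$ is an eigenvalue of $aH$. Then there is an $R^k$-valued polynomial $\varphi(j,h)$ with $\varphi(0,h)=0$ such that, for all integers $j\ge1$ and all $0<h\le1/j$,*
$$\|\varphi(j,h)\|\le Cjh, \tag{3.1.1}$$
$$\Bigl\|\varphi(j,h)-\frac aj\,P\bigl(\varphi(j,h),jh\bigr)-\varphi(j-1,h)\Bigr\|\le \frac Cj\,(jh)^m. \tag{3.1.2}$$

PROOF. Let $\mathcal V_l$ be the space of $R^k$-valued polynomials in $j$ that have degree at most $l$ and vanish at $j=0$. Define
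$$(\Lambda p)(j)=j\,[\,p(j)-p(j-1)\,].$$
For $i\ge1$, $\Lambda j^i$ is $ij^i$ plus a combination of $j,\dots,j^{i-1}$. Thus $\Lambda-aH$ maps $\mathcal V_l$ into itself and is block triangular there, with diagonal blocks $iI-aH$, $1\le i\le l$. It is therefore invertible on $\mathcal V_l$ for $l\le m-1$.

We seek $\varphi=\sum_{l=1}^{m-1}h^lp_l(j)$ with $p_l\in\mathcal V_l$. Substitution gives a finite expansion
$$P(\varphi,jh)=H\varphi+\sum_{l\ge1}h^lq_l(j).$$
Each $q_l$ has degree at most $l$. It vanishes at $j=0$ because $P(0,0)=0$, so $q_l\in\mathcal V_l$. Every monomial of $P(x,y)-Hx$ is either $y$ or of degree at least two, so $q_l$ depends only on $p_1,\dots,p_{l-1}$.

We may thus solve $(\Lambda-aH)p_l=aq_l$ successively for $l=1,\dots,m-1$. Then
$$\Lambda\varphi-aP(\varphi,jh)=-a\sum_{l\ge m}h^lq_l(j).$$
For $p\in\mathcal V_l$ and $j\ge1$ one has $\|h^lp(j)\|\le C(jh)^l$. Since $jh\le1$, this gives (3.1.1) and, after division by $j$, (3.1.2). ∎

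EXAMPLE 3.2. Let $k=1$ and $S=R$. Suppose for illustration that there is no noise and that $M(x,u)=Hx+g(u^2)$, with $g$ smooth and $g(0)=0$. Put $\lambda=aH$ and $y=c^2/J$. The countdown ends at
$$X_{J+1}=X_1\prod_{j\le J}\Bigl(1-\frac\lambda j\Bigr)-\frac1H\sum_{j\le J}w_j\,g(jy),$$
where
$$w_j=\frac\lambda j\prod_{i<j}\Bigl(1-\frac\lambda i\Bigr)=(-1)^{j-1}\binom\lambda j.$$
For $\lambda=3$ and $J\ge3$ the product vanishes, and the sum is $3g(y)-3g(2y)+g(3y)=O(y^3)$.

For an integer $\lambda=m$, the $w_j$ are exactly the weights that Fabian's Lemma 3.1 assigns to the difference quotients for the design $u_j=(j/m)^{1/2}$. For other $\lambda$ they are the Grünwald–Letnikov coefficients of a fractional difference. Differentiation of the binomial series shows that $\sum_{j\ge1}w_jj^l=0$ still holds for all integers $1\le l<\lambda$. The recursion thus forms a suitable signed combination by itself for every sufficiently large $aH$, and the value of $H$ need not be known.

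REMARK 3.3. For an integer $\lambda$ one has $\sum|w_j|=2^\lambda-1$, and the same weights multiply the errors of observation. The constant in Theorem 5.1 therefore grows at least exponentially with $aK_1$. The theorem concerns the attainable order, and does not make the countdown preferable to Fabian's procedure on badly conditioned problems. We do not know whether another schedule avoids this growth for general $s$.

**4. Preparatory estimates.**

LEMMA 4.1. *Under (A1) and (A3) there is a polynomial map $P$, with $P(0,0)=0$ and with Jacobian $H$ in $x$ at $(0,0)$, such that for small $\|x\|$ and $u$*
$$\|M(x,u)-P(x,u^2)\|\le C(\|x\|+u^2)^{s/2}. \tag{4.1.1}$$

PROOF. Put $m=s/2$. Taylor's formula along each axis gives, uniformly for $x$ near zero,
$$M(x,u)=\sum_{l=0}^{m-1}\frac{u^{2l}}{(2l+1)!}D_{2l+1}(x)+O(u^s).$$
The function $D_{2l+1}$ has $s-2l-1\ge m-l$ continuous derivatives. Replacing it by its Taylor polynomial of degree $m-l$ at zero changes the $l$th term by $O(u^{2l}\|x\|^{m-l})$. This defines $P$ and proves (4.1.1). The stated value and Jacobian of $P$ follow from $D(x)=Hx+o(\|x\|)$. ∎

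LEMMA 4.2. *Under (A1)–(A3), $\|M(x,u)\|\le C(\|x\|+u)$ for all $x$ and all $u>0$. For every $\kappa\in(0,K_0)$ there is an $r>0$ such that, for all $x\in R^k$, $\|z\|\le r$ and $0<u\le r$,*
$$\begin{aligned}(x-z)'[M(x,u)-M(z,u)]&\ge\kappa\|x-z\|^2,\\ \|M(x,u)-M(z,u)\|&\le2K_1\|x-z\|.\end{aligned} \tag{4.2.1}$$

PROOF. We use only the representation
$$M(x,u)=E[A\,D(x+u\Gamma)],\qquad EA=I, \tag{4.2.2}$$
where $A$ is a bounded random matrix and $\Gamma$ a bounded random vector. For (2.2) take $A=ke_ie_i'$ and $\Gamma=\tau e_i$, with $i$ and $\tau$ independent and uniform on $\{1,\dots,k\}$ and $[-1,1]$ respectively. The growth bound follows from (A1).

By (4.2.2), the Jacobian of $M(\cdot,u)$ at $x$ tends to $H$ as $(x,u)\to0$. Choose $r_1$ so that it is within $K_0-\kappa$ of $H$ in operator norm when $\|x\|\le r_1$ and $u\le r_1$. If $r\le r_1$, integration along the segment from $z$ to $x$ gives (4.2.1) for $\|x\|\le r_1$.

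For $\|x\|>r_1$ write $M(x,u)-M(z,u)=D(x)+Q$. By (A2), (4.2.2) and the growth bound, $\|Q\|+\|z\|\le\omega\|x\|$, where $\omega$ does not depend on $x,z,u$ and tends to zero with $r$. Hence
$$(x-z)'(D(x)+Q)\ge[K_0-\omega(1+K_1+\omega)]\|x\|^2,\qquad \|D(x)+Q\|\le(K_1+\omega)\|x\|.$$
Since $\|x-z\|/\|x\|$ lies between $1-\omega$ and $1+\omega$, (4.2.1) holds for $r$ small. ∎

LEMMA 4.3. *Under (A1)–(A3), every step of (2.1) satisfies*
$$\|X_{t+1}\|_{L^2}\le(1+Ca_t)\|X_t\|_{L^2}+Ca_t\bigl(c_t+c_t^{-1}N_t^{-1/2}\bigr). \tag{4.3.1}$$
*For every $\kappa\in(0,K_0)$ there are $r,L>0$ with the following property. If $c_t\le r$, and $z,\tilde z$ are non-random points of norm at most $r$, then*
$$\|X_{t+1}-\tilde z\|_{L^2}\le\Bigl[\rho(a_t)^2\|X_t-z\|_{L^2}^2+\frac{3Va_t^2}{N_tc_t^2}\Bigr]^{1/2}+\|z-a_tM(z,c_t)-\tilde z\|, \tag{4.3.2}$$
*where $\rho(\alpha)=\exp(-\kappa\alpha+L\alpha^2)$. The gain $a_t$ need not be small.*

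PROOF. The projection does not increase the distance to a point of $S$. Thus (4.3.1) follows from (2.3) and the growth bound.

Take $r\le1$ as in Lemma 4.2, and so small that $S$ contains the ball of radius $r$ about zero. Put $W=X_t-z-a_t[M(X_t,c_t)-M(z,c_t)]$. Then
$$\|X_{t+1}-\tilde z\|\le\|W-a_tZ_t\|+\|z-a_tM(z,c_t)-\tilde z\|.$$
The vectors $W$ and $Z_t$ are orthogonal in $L^2$, and $\|X_t\|^2\le2\|X_t-z\|^2+2c_t^{-2}$. Hence (4.2.1) and (2.3) give
$$E\|W-a_tZ_t\|^2\le\bigl[1-2\kappa a_t+(4K_1^2+2V)a_t^2\bigr]E\|X_t-z\|^2+\frac{3Va_t^2}{N_tc_t^2}.$$
Since $1+v\le e^v$, (4.3.2) holds with $L=2K_1^2+V$. ∎

**5. Three theorems.** The first theorem is the main result. Its case $\nu=s/2$ gives Fabian's exponent, and the other values of $\nu$ show what smaller gains achieve.

THEOREM 5.1. *Let (A1)–(A3) hold, let $1\le\nu\le s/2$, and let $aK_0>\nu$. Then for every $J$ the last iterate of the countdown (3.1) satisfies*
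$$\|X_{J+1}-\theta\|_{L^2}\le CJ^{-\nu}\bigl(1+\|X_1-\theta\|_{L^2}\bigr). \tag{5.1.1}$$
*Consequently its mean square error is $O(n^{-2\nu/(2\nu+1)})$, where $n$ counts all observations made. In particular, if $2aK_0>s$ and $\nu=s/2$, then*
$$E\|X_{J+1}-\theta\|^2=O(n^{-s/(s+1)}). \tag{5.1.2}$$

REMARK 5.2. The total number of observations need not be known beforehand. With $\nu=s/2$ and $2aK_0>s$, run countdowns of lengths $2,4,8,\dots$, each starting where the preceding one ended. Let $\hat X_i$ be the end of the $i$th. By (5.1.1) the norms $\|\hat X_i-\theta\|_{L^2}$ are bounded, and so, by (5.1.1) again, they are $O(2^{-is/2})$. The number $n_i$ of observations used by then is of exact order $2^{i(s+1)}$. The most recent endpoint therefore has mean square error $O(n^{-s/(s+1)})$ at every time $n$.

Moreover, $\sum_i n_i^{2\beta}E\|\hat X_i-\theta\|^2<\infty$ for $\beta<s/(2s+2)$. For these $\beta$, $n_i^\beta(\hat X_i-\theta)\to0$ with probability one. This is the speed in Fabian's Theorem 5.3.

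PROOF OF THEOREM 5.1. Put $m=\lceil\nu\rceil\le s/2$. The eigenvalues of $aH$ exceed $\nu>m-1$. So Lemma 3.1 applies to the map $(x,y)\mapsto P(x,c^2y)$, with $P$ from Lemma 4.1. Set $z_j=\varphi(j,1/J)$, so that $z_0=0$ and $\|z_j\|\le Cj/J$.

Choose $\kappa<K_0$ with $\mu=a\kappa>\nu$. Let $r$ be as in Lemma 4.3, and small enough that (4.1.1) holds for $\|x\|,u\le r$. Choose $\epsilon\in(0,1)$, independent of $J$, so that $\|z_j\|\le r$ and $c(j/J)^{1/2}\le r$ whenever $j\le\epsilon J$. Put $J_0=\lfloor\epsilon J\rfloor$ and
$$d_j=\|X_{J+1-j}-z_j\|_{L^2},\qquad 0\le j\le J_0.$$
We have to bound $d_0$.

The gains of the steps with $j>J_0$ have sum at most $aJ/(J_0+1)\le a/\epsilon$. Every step has $c_t\le c$ and $N_tc_t^2\ge c^2$. Repeated use of (4.3.1) therefore gives
$$d_{J_0}\le C(1+\|X_1\|_{L^2}). \tag{5.1.3}$$
If $J_0=0$, then $J<1/\epsilon$ and this proves (5.1.1). Otherwise $J_0\ge\epsilon J/2$.

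Let $1\le j\le J_0$ and $t=J+1-j$. By (3.1.2), (4.1.1) and (3.1),
$$\|z_j-a_tM(z_j,c_t)-z_{j-1}\|\le Cj^{-1}(j/J)^\nu,\qquad \frac{a_t}{c_tN_t^{1/2}}\le\frac ac\,j^{-1/2}J^{-\nu}.$$
Both quantities are at most $Cj^{\nu-1}J^{-\nu}$. Hence (4.3.2) yields
$$d_{j-1}\le\rho(a/j)\,d_j+Cj^{\nu-1}J^{-\nu}. \tag{5.1.4}$$
A bounded number of the factors $\rho(a/j)$ may exceed one, but for all $j\ge1$
$$\prod_{i<j}\rho(a/i)=\exp\Bigl(-\mu\sum_{i<j}i^{-1}+La^2\sum_{i<j}i^{-2}\Bigr)\le Cj^{-\mu}.$$
Iterating (5.1.4), we obtain
$$d_0\le CJ_0^{-\mu}d_{J_0}+CJ^{-\nu}\sum_{j\ge1}j^{\nu-1-\mu}.$$
The series converges because $\mu>\nu$. Together with (5.1.3) this proves (5.1.1). The remaining assertions follow from (3.2). ∎

COROLLARY 5.3. *Let (A1)–(A3) hold, and let $f$ be of class $C^{s+1}$ near $\theta$. Then (5.1.2) also holds in the following two cases, where $F(x)$ denotes an observation at $x$.*

(i) *Random directions. Here $Y_t$ is the average of $N_t$ terms $\Delta[F(X_t+c_t\Delta)-F(X_t-c_t\Delta)]/(2c_t)$. Each term uses a fresh independent copy of a bounded vector $\Delta$ with $E\Delta\Delta'=I$. The schedule is (3.1) with $\nu=s/2$ and $2aK_0>s$.*

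(ii) *One-sided differences. Here $Y_t^{(i)}$ is the average of $N_t$ terms $[F(X_t+c_te_i)-F(X_t)]/c_t$. The schedule is $a_t=a/j$, $c_t=cj/J$, $N_t=\lceil J^{2s+2}/j^2\rceil$, with $j=J+1-t$ and $aK_0>s$.*

Case (i) includes Spall's (1992) simultaneous perturbation with random signs. Case (ii) uses the differences of Blum (1954).

PROOF. In both cases (2.3) holds, by (A1) and because the widths are bounded. The representation (4.2.2) holds in case (i) with $A=\Delta\Delta'$ and $\Gamma=\tau\Delta$. It holds in case (ii) with the original $A$ and $\Gamma$, but with $\tau$ uniform on $[0,1]$. Lemmas 4.2 and 4.3 therefore remain true.

Formula (4.2.2) extends $M$ to a $C^s$ function of $(x,u)$ near $(0,0)$. This function differs from its Taylor polynomial of degree $s-1$ by $O((\|x\|+|u|)^s)$.

In case (i), $M$ is even in $u$, so the polynomial has the form $P(x,u^2)$ and (4.1.1) holds. The preceding proof applies unchanged.

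In case (ii), call the polynomial $P(x,u)$ and apply Lemma 3.1 to $P(x,cy)$ with $m=s$. Now $a_tc_t^{-1}N_t^{-1/2}\le Cj^{-1}J^{-s}$, so (5.1.3) and (5.1.4) hold with $\nu=s$. The mean square error is thus $O(J^{-2s})$, while $n=O(J^{2s+2})$. ∎

The first improvement over $n^{-2/3}$ does not need a whole countdown. The bias of a classical run decays at a known relative rate, and a single step of the right length removes its leading term.

THEOREM 5.4. *Let (A1)–(A3) hold with $s=4$, and let $aK_0>2/5$. Take $T$ classical steps, with $a_t=a/t$, $c_t=ct^{-1/10}$ and $N_t=1$. Then take one more step with*
$$a_{T+1}=5a,\qquad c_{T+1}=c(T+1)^{-1/10},\qquad N_{T+1}=T.$$
*This uses $n=4kT$ observations, and $E\|X_{T+2}-\theta\|^2=O(n^{-4/5})$.*

PROOF. By Lemma 4.1 there is a vector $b$ with
$$M(x,u)=Hx+u^2b+O\bigl((\|x\|+u^2)^2\bigr).$$
Put $\lambda=1/(5a)<K_0$ and $z_t=-c_t^2(H-\lambda I)^{-1}b$. Then
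$$M(z_t,c_t)=\lambda z_t+O(t^{-2/5}). \tag{5.4.1}$$
Since $z_{t+1}=z_t[1-(5t)^{-1}+O(t^{-2})]$, it follows that $z_t-(a/t)M(z_t,c_t)-z_{t+1}=O(t^{-7/5})$.

Let $d_t=\|X_t-z_t\|_{L^2}$ for the classical run. These numbers are finite by (4.3.1). Choose $\kappa<K_0$ and $\epsilon>0$ with $\gamma=2a\kappa-2\epsilon>4/5$. Squaring (4.3.2), we obtain for large $t$
$$\begin{aligned}d_{t+1}^2&\le(1+\epsilon/t)\bigl[\rho(a/t)^2d_t^2+Ct^{-9/5}\bigr]+C(1+t/\epsilon)\,t^{-14/5}\\ &\le(1-\gamma/t)\,d_t^2+Ct^{-9/5}.\end{aligned}$$
This is a recursion of the type studied by Chung (1954). Because $(t+1)^{-4/5}\ge t^{-4/5}(1-\tfrac4{5t})$, induction gives $d_t^2\le Bt^{-4/5}$ for a sufficiently large $B$.

Apply (4.3.2) to the last step, with $z=z_{T+1}$ and $\tilde z=0$. Since $5a\lambda=1$, (5.4.1) shows that $z-5aM(z,c_{T+1})=O(T^{-2/5})$. Also $(N_{T+1}c_{T+1}^2)^{-1}=O(T^{-4/5})$. Hence $\|X_{T+2}\|_{L^2}=O(T^{-2/5})$. ∎

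Both constructions use long steps, use repetitions, and are accurate only at planned times. The last theorem shows that Dupač's order $n^{-2/3}$ returns when one of these features is given up. Consider
$$f(x)=\tfrac12Hx^2+\eta(x-\sin x),\qquad 0<\eta<H. \tag{5.1}$$
It satisfies (A1)–(A3) for every even $s$, with $k=1$, $\theta=0$, $K_0=H-\eta$ and $K_1=H+\eta$.

THEOREM 5.5. *Let $f$ be given by (5.1), let $X_1=-1$, and let $S$ be $R$ or $[-2,1]$. Let the errors of observation be independent $N(0,\sigma^2)$ with $\sigma>0$. There is an $\epsilon>0$, depending only on $H,\eta,\sigma$, for which the procedure (2.1), (2.2) has the following properties.*

(i) *For every schedule of $T$ steps and $n$ observations in which all $a_t\le1/H$,*
$$\Pr(X_{T+1}\le-\epsilon n^{-1/3})\ge\tfrac14. \tag{5.5.1}$$

(ii) *If $S=[-2,1]$ and $N_tc_t^2\le B$ for all $t$, then (5.5.1) holds for arbitrary positive gains, with $\frac14$ replaced by a positive number depending only on $H,\sigma,B$.*

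(iii) *Let $S=R$, and let $\delta_n$ be the distance from $\theta$ of the latest iterate after $n$ observations. Then every infinite schedule has $\limsup n^{2/3}E\delta_n^2>0$.*

PROOF. The $Z_t$ are independent and normal, with variances $\sigma^2/(2N_tc_t^2)$. Direct computation gives
$$M(x,u)=Hx+\eta\Bigl(1-\cos x\,\frac{\sin u}u\Bigr)\ge Hx+b(u),\qquad b(u)=\frac\eta7\min(u^2,1). \tag{5.5.2}$$
The inequality uses $0\le u^{-1}\sin u\le1-u^2/6+u^4/120$ for $u\le1$, and $u^{-1}|\sin u|\le\sin1<6/7$ for $u\ge1$.

Choose $\epsilon\le\min\{1/2,\eta/(7H)\}$ so that $7H^3\epsilon^3\le\eta\sigma^2/4$, and put $\delta=\epsilon n^{-1/3}$. We first show that if $t_0\le T+1$ and $a_t\le1/H$ for $t_0\le t\le T$, then
$$\Pr(X_{T+1}\le-\delta)\ge\tfrac14\Pr(X_{t_0}\le-1). \tag{5.5.3}$$

Put $\mu_t=\max\{H\delta-b(c_t),0\}$. By (5.5.2),
$$Y_t\ge H(X_t+\delta)+Z_t-\mu_t.$$
Let $\tilde\pi$ be the identity if $S=R$, and the projection on $[-1-\delta,1+\delta]$ if $S=[-2,1]$. It is odd and nondecreasing. Since $\delta\le1/2$, it satisfies $\pi(v-\delta)+\delta\le\tilde\pi(v)$ for all $v$. Define
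$$G_{t_0}=0,\qquad G_{t+1}=\tilde\pi\bigl((1-a_tH)G_t-a_t(Z_t-\mu_t)\bigr).$$
Because $1-a_tH\ge0$, induction shows that $X_t+\delta\le G_t$ for $t_0\le t\le T+1$ on the event $\{X_{t_0}\le-1\}$. The variable $G_{T+1}$ is independent of $X_{t_0}$, and it is an odd function of the vector $(Z_t-\mu_t)_{t_0\le t\le T}$. If this vector were centered, $G_{T+1}\le0$ would have probability at least $1/2$.

Now $\mu_t\le H\delta$, and $\mu_t>0$ implies $c_t^2<7H\delta/\eta$. Since $2\sum N_t\le n$,
$$\sum_t\frac{\mu_t^2}{\operatorname{Var}Z_t}\le\frac{7H^3\delta^3n}{\eta\sigma^2}\le\frac14.$$
The Kullback–Leibler divergence between the shifted and the centered normal laws is thus at most $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. Hence $\Pr(G_{T+1}\le0)\ge1/4$, which proves (5.5.3).

Assertion (i) is the case $t_0=1$.

For (ii) we may suppose that some gain exceeds $1/H$. Let $a_t$ be the last such gain. If $Z_t\ge4H$, then $Y_t\ge HX_t+4H\ge2H$, so that $X_t-a_tY_t\le-1$ and $X_{t+1}\le-1$. Since $\operatorname{Var}Z_t\ge\sigma^2/(2B)$, this event has probability bounded below in terms of $H,\sigma,B$. Apply (5.5.3) with $t_0=t+1$.

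For (iii), suppose that $E\delta_n^2=o(n^{-2/3})$, and put $n_t=2(N_1+\dots+N_t)$. We have $\delta_{n_t-1}=|X_t|$ and $\delta_{n_t}=|X_{t+1}|$. So both $EX_t^2$ and $EX_{t+1}^2$ are $o(n_t^{-2/3})$.

Assume that $a_t>1/H$ for infinitely many $t$. Along these $t$ we have $|Y_t|\le H|X_t-X_{t+1}|$, and hence $EY_t^2=o(n_t^{-2/3})$. By (5.5.2), $b(c_t)\le EY_t-HEX_t=o(n_t^{-1/3})$, so $c_t^2=o(n_t^{-1/3})$. But then
$$n_t^{2/3}EY_t^2\ge n_t^{2/3}\operatorname{Var}Z_t\ge\frac{\sigma^2}{n_t^{1/3}c_t^2}\to\infty,$$
a contradiction.

Therefore $a_t\le1/H$ from some $t_0\ge2$ on. Since $Z_{t_0-1}$ is normal and independent of the past, $\Pr(X_{t_0}\le-1)>0$. Now (5.5.3) bounds $n_T^{2/3}EX_{T+1}^2$ away from zero for all $T\ge t_0$, contrary to the supposition. ∎

REMARK 5.6. The threshold in (i) is nearly exact. For the function (5.1) and any $a>1/(H-\eta)$, Theorem 5.1 applies with some $\nu>1$. It gives an exponent above $2/3$ with no gain larger than $a$. As $\eta$ may be arbitrarily small, $1/H$ in (i) cannot be replaced by any fixed larger multiple of $1/H$.
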